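# Irregular Sets of Depth Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian limit theorems for the empirical projection and halfspace depth processes exclude the irregular points, those with more than one optimal direction. We ask how small the irregular set can be in $\mathbb R^d$, $d\ge2$. For the projection depth we assume that the projected location and scale are continuous and the scale is positive. For the halfspace depth we assume connected support and no mass on hyperplanes. If no $k$ optimal halfspaces at a median cover $\mathbb R^d$, then the irregular set contains a translate of every sufficiently small $k$-point set, and it has dimension at least $d-\lfloor d/k\rfloor$ in every neighborhood of the median set. In particular, its dimension is at least $\lceil d/2\rceil$ unless the projected locations (medians, for the halfspace depth) are linear in the direction. For all $2\le k\le d$ the bound is attained by heavy-tailed distributions with smooth positive densities: on the whole space for the halfspace depth, and near the median for the projection depth.

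**Key Words:** Projection depth, halfspace depth, empirical depth process, optimal direction, floating body.

**AMS subject classification:** Primary 62H05; Secondary 62G20, 52A20.

## 1 Introduction

The projection depth $PD$ and the halfspace depth $HD$ of a point are both found by optimizing over directions. Call the point *irregular* if the optimal direction is not unique. Arcones, Cui and Zuo (2006), hereafter ACZ, studied the processes
$$G_n(x)=n^{1/2}(PD(x,F_n)-PD(x,F)),\qquad H_n(x)=n^{1/2}(HD(x,F_n)-HD(x,F)),$$
where $F_n$ is the empirical distribution of a sample from $F$. Their Corollaries 3.1 and 4.1 assume that there are finitely many irregular points, and give weak convergence once a small ball around each is removed. This hypothesis raises a question. How small can the irregular set $\Sigma$ be?

The answer depends on the least number $\kappa$ of optimal halfspaces at a median that cover $\mathbb R^d$. Under the assumptions in the abstract we prove that
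$$(\kappa-1)(d-\dim\Sigma)\le d. \tag{1.1}$$
The case $\kappa=2$ occurs exactly when the projected locations are linear in the direction, which is a symmetry condition. Every other distribution has $\dim\Sigma\ge\lceil d/2\rceil$. In dimensions two and three this means codimension one. From dimension four on, higher codimension does occur: the integer bound given by (1.1) is attained globally for the halfspace depth, and near the median for the projection depth.

Several earlier results are close to ours. Massé (2004) identified sets on which $H_n$ converges and showed that it need not converge on $\mathbb R^d$. Gijbels and Nagy (2016) showed that halfspace depth contours often have corners. It is known that the contours cannot all be smooth without halfspace symmetry; see Nagy et al. (2019). These results give the existence of irregular points but not their dimension. Albano and Cannarsa (1999), for semiconcave functions, and Białożyt (2020), for definable medial axes, relate the dimension of a singular set to the geometry of the sets of optimizers. Our bound uses only the integer $\kappa$, and needs neither semiconcavity nor definability. The number of optimal halfspaces at the median of a convex body is studied by Patáková et al. (2022) and by Jiao and Zhu (2026), whose examples have $\kappa=3$ in every dimension.

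The ratio $d/k$, and the simplex as an extremal case, also appear in the theorem of Dobbins (2015) on barycenters of points in a polytope skeleton. That theorem suggested the form of (1.1). For $k=2$, our covering argument gives a special case of the antipodal covering theorem of Shchepin, Izydorek and Jaworowski; see Simonyi et al. (2009, Theorem 4). Our proof uses Brouwer's theorem instead. It rests on one observation: the deepest point of a halfspace that is too heavy to be optimal is irregular.

Section 2 treats a general supremum over directions. Sections 3 and 4 apply the results to the two depths and their empirical processes. Appendix A contains the proofs, and Appendix B constructs the extremal distributions.

## 2 Irregular points of suprema over directions

Throughout, $d\ge2$, $S$ is the unit sphere and $B$ is the closed unit ball of $\mathbb R^d$. We write $\dim$ for covering dimension, which never exceeds Hausdorff dimension. Given $g:S\times\mathbb R\to\mathbb R$, put
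$$O(x)=\max_{u\in S}g(u,u\cdot x),\qquad r_0=\inf_xO(x),$$
and let $u(x)$ be the set of maximizing directions. We use the following conditions.

**(G1)** $g$ is continuous, and nondecreasing in its second argument.

**(G2)** There is an open interval $I\ni r_0$ such that, for each $u\in S$ and $r\in I$, the equation $g(u,t)=r$ has exactly one solution $t=q_r(u)$.

**(G3)** Each halfspace $\{x:u\cdot x\ge q_{r_0}(u)\}$ contains a point with $O(x)\in I$.

Under (G1) and (G2), $q_r(u)$ is continuous. For $r\in I$ the set
$$D_r=\{O\le r\}=\bigcap_{u\in S}\{x:u\cdot x\le q_r(u)\}$$
is compact and convex. Hence the set $M=D_{r_0}$ of *medians* is nonempty, and $D_r$ shrinks to $M$ as $r\downarrow r_0$. The *irregular set* is
$$\Sigma=\{x:O(x)\in I,\ u(x)\text{ is not a singleton}\}.$$
Points with $u(x)$ a singleton are called *regular*.

For $k\ge2$ define
$$w_k=\min\Big\{\sum_{i=1}^k\lambda_iq_{r_0}(u_i):\ u_i\in S,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iu_i=0\Big\}. \tag{2.1}$$
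If $y\in M$, the value in (2.1) is unchanged when $q_{r_0}(u)$ is replaced by
$$\gamma(u)=q_{r_0}(u)-u\cdot y. \tag{2.2}$$
This function is nonnegative and vanishes exactly on $u(y)$. So $w_k\ge0$, with equality if and only if $0$ is a convex combination of at most $k$ elements of $u(y)$. Equivalently, at most $k$ of the *optimal halfspaces* $\{x:u\cdot x\ge u\cdot y\}$, $u\in u(y)$, cover $\mathbb R^d$.

Let $\kappa$ be the least $k$ with $w_k=0$. It does not depend on $y$, and $2\le\kappa\le d+1$ by Lemma A.1.

**Theorem 2.1.** *Assume (G1)–(G3). Let $2\le k<\kappa$ and $s=d-\lfloor d/k\rfloor$. Then:*

*(i) If $a_1,\dots,a_k$ lie in a ball of radius less than $w_k$, there is $z$ with $z+a_1,\dots,z+a_k\in\Sigma$.*

*(ii) Every neighborhood of $M$ contains a compact subset of $\Sigma$ of dimension at least $s$.*

*(iii) Every countable cover of $\Sigma$ by sets $E_j$ satisfies*
$$\sum_j(\operatorname{diam}E_j)^s\ge\binom ds^{-1}\Big(\frac{w_k}{\sqrt d}\Big)^s .$$

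Taking $k=\kappa-1$ gives (1.1), which is trivial when $\kappa=2$. Also $\Sigma$ has empty interior by Lemma A.1, so $\dim\Sigma\le d-1$.

There is a version for individual contours. A boundary point of a convex body is *singular* if it has more than one outer unit normal.

**Theorem 2.2.** *Assume (G1) and (G2), let $M$ be a single point, and let $k$ and $s$ be as in Theorem 2.1. For all $r>r_0$ sufficiently close to $r_0$, the singular points of $\partial D_r$ form a set of positive $(s-1)$-dimensional Hausdorff measure.*

**Remark 2.1.** Take $g(u,t)=t-h_K(u)$, where $h_K$ is the support function of a convex body $K$. In the interior of $K$, the set $\Sigma$ is the medial axis. So the medial axis has dimension at least $\lceil d/2\rceil$ unless an inscribed ball touches $\partial K$ at two antipodal points. This applies to every body of constant width other than a ball.

The next proposition links $\Sigma$ to weak convergence. It is a routine general form of the obstruction in Massé (2004) and in Proposition 3.1 of ACZ.

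**Proposition 2.1.** *Assume (G1) and (G2). Let $T$ be a neighborhood of $x_0\in\Sigma$, and let $Y_n$ be processes on $T$ with bounded paths. Suppose that:*

*(i) For each $x\in T$, $Y_n(x)$ converges in distribution to $\max_{u\in u(x)}W(x,u)$, where $W(x,\cdot)$ is a centered Gaussian process with continuous paths.*

*(ii) The variables $W(x_0,u)$, $u\in u(x_0)$, are not all almost surely equal.*

*(iii) $\limsup_{x\to x_0}|Y_n(x)-Y_n(x_0)|\to0$ in outer probability.*

*Then $Y_n$ does not converge weakly in $l_\infty(T)$.*

## 3 Projection depth processes

Let $\mu$ and $\sigma$ be univariate location and scale functionals, so that $\mu(F_{aZ+b})=a\mu(F_Z)+b$ and $\sigma(F_{aZ+b})=|a|\sigma(F_Z)$. Let $X\sim F$, and let $F_\xi$ be the law of $\xi\cdot X$. The projection depth is $PD=1/(1+O)$, with
$$g(u,t)=\frac{t-\mu(F_u)}{\sigma(F_u)}.$$
Our directions are the negatives of those in Section 3 of ACZ. We assume:

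**(C1)** $\mu(F_u)$ and $\sigma(F_u)$ are continuous on $S$, and $\sigma(F_u)>0$.

Following Zuo (2003), $F$ is *$\mu$-symmetric about $y$* if $\mu(F_u)=u\cdot y$ for all $u$.

**Theorem 3.1.** *Assume (C1). Then (G1)–(G3) hold with $I=\mathbb R$, and $w_2=r_0\min_u\sigma(F_u)$. Moreover:*

*(i) If $F$ is not $\mu$-symmetric, then $\kappa\ge3$, and $\Sigma$ has dimension at least $d-\lfloor d/(\kappa-1)\rfloor\ge\lceil d/2\rceil$ in every neighborhood of $M$.*

*(ii) $\Sigma$ is finite if and only if $F$ is $\mu$-symmetric about some $y$ and $\xi\mapsto\sigma(F_\xi)$ is a strictly convex norm. In that case $\Sigma=\{y\}$.*

Part (ii) determines exactly when the finiteness hypothesis in Corollary 3.1 of ACZ holds. It never holds with two or more exceptional points.

To describe the extremal sets, identify $\mathbb R^d$ isometrically with $\{x\in\mathbb R^{d+1}:\sum_ix_i=0\}$, and put
$$\Lambda_c=\{x:\text{the smallest coordinate of }x\text{ occurs at least }c+1\text{ times}\}.$$
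This is a finite union of simplicial cones of dimension $d-c$.

**Theorem 3.2.** *Let $c$ be an integer with $1\le c\le d/2$. There are a distribution with a positive $C^\infty$ density and a ball $B_0$ centered at $0$ with the following property. For every pair $(\mu,\sigma)$ defined at the Cauchy laws, with $\sigma$ positive there, (C1) holds and*
$$M=\{0\},\qquad \kappa=\lfloor d/c\rfloor+1,\qquad \Sigma\cap B_0=\Lambda_c\cap B_0 .$$

Given $2\le k\le d$, choose $c=\lfloor d/k\rfloor$. Then $k<\kappa$, so Theorem 2.1(ii) is sharp. The theorem covers the median with the MAD or the interquartile range. It is a local statement: for $c\ge2$ we do not determine whether the *whole* irregular set of a projection depth can have codimension $c$ in the absence of symmetry, for general $d$.

For the empirical process we need two more conditions.

**(C2)** The process $n^{1/2}(\mu(F_{nu})-\mu(F_u),\,\sigma(F_{nu})-\sigma(F_u))$, $u\in S$, converges weakly to a centered Gaussian process $(Z_\mu,Z_\sigma)$ with continuous paths.

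**(C3)** For each $x\in\Sigma$, the variables
$$W(x,u)=-\frac{Z_\mu(u)+O(x)Z_\sigma(u)}{\sigma(F_u)(1+O(x))^2},\qquad u\in u(x),$$
are not all almost surely equal.

Condition (C3) is mild. Suppose that $F$ has a positive density and is not $\mu$-symmetric, and that each $W(x,u)$ comes from a nonconstant influence function of $u\cdot X$. Then (C3) holds, because $u(x)$ contains no antipodal pair, and nonconstant functions of two linearly independent projections cannot agree almost everywhere.

**Corollary 3.1.** *Assume (C1)–(C3), and let $2\le k<\kappa$ and $s=d-\lfloor d/k\rfloor$. If $G_n$ converges weakly on the complement of $N$ balls of radius $\delta$, then*
$$N\ge\binom ds^{-1}\Big(\frac{w_k}{2\delta\sqrt d}\Big)^s. \tag{3.1}$$

Thus, under (C1)–(C3) and without symmetry, the number of balls to be removed grows at least like $\delta^{-\lceil d/2\rceil}$.

## 4 Halfspace depth processes

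The halfspace depth is $HD=-O$, with $g(u,t)=-\Pr\{u\cdot X\ge t\}$. We assume:

**(D1)** $F$ has connected support and gives no mass to hyperplanes.

Let $\alpha^*$ be the maximal depth. Then $1/(d+1)\le\alpha^*\le1/2$ (Donoho and Gasko, 1992). The distribution is *halfspace symmetric* if $\alpha^*=1/2$, that is, if the projected medians are linear in the direction.

**Theorem 4.1.** *Assume (D1). Then (G1)–(G3) hold with $I=(-1,0)$, and*
$$2w_2=\min_{u\in S}\big(F_u^{-1}(1-\alpha^*)-F_u^{-1}(\alpha^*)\big).$$
*If $F$ is not halfspace symmetric, then $\kappa\ge3$, and $\Sigma$ has dimension at least $d-\lfloor d/(\kappa-1)\rfloor\ge\lceil d/2\rceil$ in every neighborhood of $M$.*

For this depth the bound is attained globally.

**Theorem 4.2.** *Let $c$ be an integer with $1\le c\le d/2$. There is a distribution with a positive $C^\infty$ density, not halfspace symmetric, for which*
$$M=\{0\},\qquad\kappa=\lfloor d/c\rfloor+1,\qquad\Sigma=\Lambda_c .$$

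Hence, among distributions that satisfy (D1) and are not halfspace symmetric, the possible values of $\dim\Sigma$ are exactly $\lceil d/2\rceil,\dots,d-1$. The examples in Theorems 3.2 and 4.2 have no finite mean. We do not claim sharpness under moment conditions.

**Corollary 4.1.** *Let $F$ have a positive density on $\mathbb R^d$. Then $H_n$ does not converge weakly on any neighborhood of an irregular point. If $2\le k<\kappa$, $s=d-\lfloor d/k\rfloor$, and $H_n$ converges weakly on the complement of $N$ balls of radius $\delta$, then (3.1) holds.*

On compact sets of regular points, $H_n$ does converge, by Theorem 2.1 of ACZ. So in Theorem 4.2 the set around which convergence fails is exactly $\Lambda_c$.

The regions $\{HD\ge\alpha\}$ of the uniform distribution on a convex body are its convex floating bodies (Nagy et al., 2019).

**Corollary 4.2.** *Let $K$ be a convex body that is not centrally symmetric. For all $\alpha<\alpha^*$ sufficiently close to $\alpha^*$, the singular points of its convex floating body of level $\alpha$ have positive $(\lceil d/2\rceil-1)$-dimensional Hausdorff measure.*

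## Appendix A: Proofs

**Lemma A.1.** *Assume (G1) and (G2).*

*(a) If $O(x)\in I$ and $v\cdot e<0$ for all $v\in u(x)$, then $O(x+\lambda e)<O(x)$ for small $\lambda>0$.*

*(b) If $y\in M$, then $0\in\operatorname{conv}u(y)$. Hence $M\subset\Sigma$ and $\kappa\le d+1$.*

*(c) If $r\in I$ and $r>r_0$, then $D_r$ is a convex body with boundary $\{O=r\}$. A boundary point is irregular if and only if it is singular.*

*(d) Every $x$ with $O(x)\in I$ is a limit of regular points.*

*Proof.* (a) Take a compact neighborhood $V$ of $u(x)$ in $S$ on which $v\cdot e<0$. For $v\in V$ we have $v\cdot(x+\lambda e)<q_{O(x)}(v)$, so $g(v,v\cdot(x+\lambda e))<O(x)$. On the closure of $S\setminus V$, the function $g(v,v\cdot x)$ stays below $O(x)$ by a fixed amount. The strict inequality therefore persists there for small $\lambda$.

(b) This follows from (a), the separation theorem and Carathéodory's theorem.

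(c) If $O(x)<r$, then $x$ is an interior point of $D_r$. If $O(x)=r$ and $v\in u(x)$, then $v\cdot x=q_r(v)$, so $x\in\partial D_r$ and $v$ is an outer normal at $x$. Thus irregular boundary points are singular. If $u(x)=\{v\}$, then by (a) any outer unit normal $v_1$ satisfies $v_1\cdot e\le0$ whenever $v\cdot e<0$. Hence $v_1=v$.

(d) If $y\in M$ and $v\in u(y)$, then $y+\lambda v\notin M$ for $\lambda>0$. So we may assume $x\notin M$. Now use (c) and the density of nonsingular points in the boundary of a convex body (Schneider, 2014, Section 2.2). □

We use Cellina's approximation theorem (Aubin and Cellina, 1984, Section 1.12) in the following form. If a set-valued map $\Phi$ from $B$ to $\mathbb R^d$ has nonempty convex values and a compact graph, then for each $\eta>0$ there is a continuous $f_\eta:B\to\mathbb R^d$ whose graph lies within distance $\eta$ of the graph of $\Phi$.

**Lemma A.2.** *Let $\Phi$ be such a map and $\Gamma=\bigcup_{\xi\in B}\Phi(\xi)$. Let $k\ge2$, $s=d-\lfloor d/k\rfloor$ and $w>0$. Suppose that*
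$$\sum_{i=1}^k\xi_i\cdot x_i\ge w\quad\text{whenever}\quad\sum_i\xi_i=0,\quad\sum_i\|\xi_i\|=1,\quad x_i\in\Phi(\xi_i). \tag{A.1}$$
*Then $\dim\Gamma\ge s$, and parts (i) and (iii) of Theorem 2.1 hold with $\Gamma,w$ in place of $\Sigma,w_k$.*

*Proof.* Put
$$\mathcal V=\Big\{\xi\in(\mathbb R^d)^k:\sum_i\xi_i=0\Big\},\qquad \Omega=\Big\{\xi\in\mathcal V:\sum_i\|\xi_i\|\le1\Big\}.$$
Let $\pi$ be the orthogonal projection onto $\mathcal V$. Its kernel consists of the constant $k$-tuples.

*Step 1.* Let $P$ be a continuous map from a neighborhood of $\Gamma$ to $\mathbb R^d$ with $\|P(x)-x\|\le\delta$. Let $\|a_i\|\le\rho$, where $\delta+\rho<w$. For small $\eta$, the map $P\circ f_\eta$ is defined on $B$. By (A.1) and compactness of the graph,
$$\sum_i\xi_i\cdot\big(P(f_\eta(\xi_i))-a_i\big)\ge w-\delta-\rho-o(1)>0$$
uniformly on $\partial\Omega$ as $\eta\to0$. By Brouwer's theorem, the vector field $\xi\mapsto\pi\big((P(f_\eta(\xi_i))-a_i)_{i\le k}\big)$ vanishes somewhere in $\Omega$. At that point,
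$$P(f_\eta(\xi_i))-a_i\ \text{ does not depend on }i. \tag{A.2}$$
Take $P$ to be the identity and let $\eta\to0$ along a subsequence. Since $\Gamma$ is compact, this proves the translation property (i).

*Step 2.* We claim that if finitely many open sets $U_j$ of diameter at most $\delta<w$ cover $\Gamma$, then some point of $\mathbb R^d$ lies in at least $s+1$ of them.

Suppose not. Choose $z_j\in U_j$ and put
$$P(x)=\frac{\sum_j\operatorname{dist}(x,U_j^c)\,z_j}{\sum_j\operatorname{dist}(x,U_j^c)},\qquad x\in\bigcup_jU_j .$$
Then $\|P(x)-x\|\le\delta$, and $P$ takes values in a finite union $\mathcal K$ of simplices of dimension at most $s-1$. By (A.2), $\pi(\mathcal K^k)$ contains a neighborhood of $0$ in $\mathcal V$. Therefore $k(s-1)\ge\dim\mathcal V=(k-1)d$. This is false, since $s-1<d-d/k$.

If $\dim\Gamma<s$, then $\Gamma$ has a finite cover of multiplicity at most $s$ by compact sets of arbitrarily small diameter. Small open neighborhoods of these sets have the same multiplicity, contrary to the claim. So $\dim\Gamma\ge s$.

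*Step 3.* We pass to Hausdorff content by the classical random grid argument. Suppose that $\Gamma\subset\bigcup_jE_j$ and that
$$\binom ds\sum_j(\operatorname{diam}E_j)^s<\ell^s\quad\text{for some }\ell<w/\sqrt d .$$
In orthonormal coordinates, let $z$ be uniform on $[0,\ell)^d$ and put $\Delta_i(x)=\operatorname{dist}(x_i-z_i,\ell\mathbb Z)$. The probability that at least $s$ of the $\Delta_i$ vanish at some point of $E_j$ is at most $\binom ds(\operatorname{diam}E_j/\ell)^s$. So we can fix $z$ such that fewer than $s$ of them vanish at each point of $\Gamma$.

Let $0=\Delta_{(0)}\le\Delta_{(1)}\le\dots\le\Delta_{(d)}$ be the ordered values. The $s$ open sets $\{\Delta_{(m)}<\Delta_{(m+1)}\}$, $0\le m<s$, cover $\Gamma$. On a connected component of one of them, the indices of the $m$ smallest values are constant. For these indices $\Delta_i<\ell/2$, and for the others $\Delta_i>0$. So the component lies in a cube of side $\ell$.

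The components thus cover $\Gamma$ with multiplicity at most $s$ and have diameter at most $\ell\sqrt d<w$. A finite subcover contradicts Step 2. □

*Proof of Theorem 2.1.* Fix $y\in M$ and $\theta,\eta\in(0,1)$. Let $\gamma$ be as in (2.2), and let $\bar\gamma=\max_S\gamma$. For $\xi\in B\setminus\{0\}$ write $u=\xi/\|\xi\|$ and put
$$t(\xi)=\theta\min(1,\|\xi\|/\eta)\,\gamma(u),\qquad H(\xi)=\{x:u\cdot(x-y)\ge t(\xi)\}.$$
Put $H(0)=\mathbb R^d$. Let $m(\xi)=\inf_{H(\xi)}O$. By (G3), $m(\xi)\in I$. Hence
$$\Phi(\xi)=H(\xi)\cap D_{m(\xi)},$$
the set of minimizers of $O$ on $H(\xi)$, is nonempty, compact and convex.

*The graph is compact.* The function $m$ is upper semicontinuous. At $\xi\ne0$ this holds because each interior point of $H(\xi)$ belongs to all nearby halfspaces. At $0$ it holds because $y+t(\xi)u\in H(\xi)$ and $t(\xi)\to0$. So $m$ attains a maximum $r_1\in I$, and $\Gamma=\bigcup_\xi\Phi(\xi)\subset D_{r_1}$. If $\xi_j\to\xi$ and $\Phi(\xi_j)\ni x_j\to x$, then $x\in H(\xi)$ and $O(x)=\lim m(\xi_j)\le m(\xi)$. Thus the graph is closed, and hence compact. We also have
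$$r_1\le\max\{O(x):\|x-y\|\le\theta\bar\gamma\}. \tag{A.3}$$

*Every point of $\Gamma$ is irregular.* Let $x\in\Phi(\xi)$. If $x\in M$, use Lemma A.1(b). Otherwise $y\notin H(\xi)$, so $0<t(\xi)<\gamma(u)$.

Suppose that $u(x)=\{v\}$. By Lemma A.1(a), $x+\lambda e\notin H(\xi)$ for small $\lambda>0$ whenever $v\cdot e<0$. The choice $e=-v$ shows that $x\in\partial H(\xi)$. If $v\neq u$, the choice $e=u-v$ has $v\cdot e<0<u\cdot e$, which is impossible. So $v=u$, and
$$O(x)=g(u,u\cdot y+t(\xi))<g(u,q_{r_0}(u))=r_0 .$$
This contradicts the definition of $r_0$. Hence $\Gamma\subset\Sigma$.

*Condition (A.1).* If $x\in\Phi(\xi)$ and $\xi\ne0$, then
$$\xi\cdot(x-y)\ge\|\xi\|\,t(\xi)\ge\theta\|\xi\|\gamma(u)-\eta\bar\gamma .$$
Summing over $k$ vectors and using (2.1) gives (A.1) with $w=\theta w_k-k\eta\bar\gamma$. This is positive for small $\eta$, so Lemma A.2 applies.

Letting $\eta\to0$ and $\theta\to1$ proves (i) and (iii). For (ii), choose $\theta$ so small that, by (A.3), $D_{r_1}$ lies in the given neighborhood. Then choose $\eta$ so that $w>0$. □

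*Proof of Theorem 2.2.* Let $M=\{y\}$, and let $h_r$ be the support function of $D_r$. Put $\gamma_r=q_r-h_r\ge0$ on $S$, and extend it to a positively homogeneous function on $\mathbb R^d$. A unit vector $u$ satisfies $\gamma_r(u)=0$ exactly when it is optimal at some point of $\partial D_r$. As $r\downarrow r_0$, every limit of such vectors belongs to $u(y)$. Since $w_k>0$, for $r$ near $r_0$ no $k$ of them have $0$ in their convex hull.

Fix such an $r$, and put $\Phi(0)=\{y\}$ and
$$\Phi(\xi)=\{y+\gamma_r(\xi)(x-y):x\in D_r,\ \xi\cdot x=h_r(\xi)\}.$$
This map has nonempty convex values and a compact graph. The left side of (A.1) equals
$$\sum_i\gamma_r(\xi_i)\big(h_r(\xi_i)-\xi_i\cdot y\big).$$
It is positive because $y$ is an interior point of $D_r$, and by compactness it is at least some $w>0$. By Lemma A.2, $\Gamma$ has positive $s$-dimensional Hausdorff measure.

Let $\Sigma_r$ be the set of singular points of $\partial D_r$. If $u\in S$, $\gamma_r(u)>0$ and $x\in D_r$ satisfies $u\cdot x=h_r(u)$, then $u$ is an outer normal at $x$ that is not optimal. The elements of $u(x)$ are also outer normals, so $x\in\Sigma_r$. Hence $\Gamma\setminus\{y\}$ lies in a Lipschitz image of $\Sigma_r\times[0,\max_S\gamma_r]$. If $\Sigma_r$ had zero $(s-1)$-dimensional measure, this product would have zero $s$-dimensional measure. □

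*Proof of Proposition 2.1.* By Lemma A.1(d), choose regular points $x_j\to x_0$ in $T$. Suppose that $Y_n$ converges weakly to $Y$. The functional $z\mapsto\limsup_j|z(x_j)-z(x_0)|$ is Lipschitz on $l_\infty(T)$. By (iii) and the continuous mapping theorem, $Y(x_j)\to Y(x_0)$ almost surely.

Each $Y(x_j)$ is centered normal, so $Y(x_0)$ has a symmetric law. But (i) and (ii) give, for suitable $u,v\in u(x_0)$,
$$EY(x_0)\ge E\max\{W(x_0,u),W(x_0,v)\}=\tfrac12E|W(x_0,u)-W(x_0,v)|>0 .$$
This is a contradiction. □

*Proof of Theorem 3.1.* We have $q_r(u)=\mu(F_u)+r\sigma(F_u)$. The function $\mu(F_u)$ is odd and $\sigma(F_u)$ is even, so $O\ge0$ and (G1)–(G3) hold. Also
$$2w_2=\min_u\big(q_{r_0}(u)+q_{r_0}(-u)\big)=2r_0\min_u\sigma(F_u).$$
Since $r_0=0$ exactly when $F$ is $\mu$-symmetric, (i) follows from Theorem 2.1.

For (ii), we may assume by (i) that $F$ is $\mu$-symmetric about $y$. Then $x\mapsto O(y+x)$ is the support function of
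$$K=\operatorname{conv}\{u/\sigma(F_u):u\in S\}.$$
Thus $\Sigma-y$ is a cone containing $0$, and it is finite only if it equals $\{0\}$. For $x\ne0$, the face of $K$ exposed by $x$ is the convex hull of the points $u/\sigma(F_u)$ with $u\in u(y+x)$. So $\Sigma=\{y\}$ if and only if $K$ is strictly convex.

In that case every boundary point of $K$ has the form $u/\sigma(F_u)$, and $\sigma(F_\xi)$ is the norm with unit ball $K$. Conversely, if $\sigma(F_\xi)$ is a strictly convex norm, then $K$ is its unit ball. □

*Proof of Corollary 3.1.* By Theorem 3.2 of ACZ, $-G_n(x)$ converges in distribution to $\max_{u\in u(x)}W(x,u)$. With inner probability tending to one, $\sigma(F_{nu})$ is bounded away from zero and $\mu(F_{nu})$ is bounded, and then $G_n$ is continuous in $x$. Proposition 2.1 shows that $\Sigma$ lies in the union of the $N$ closed balls. Now apply Theorem 2.1(iii). □

*Proof of Theorem 4.1.* The absence of mass on hyperplanes gives (G1). Each $F_u$ is continuous and is supported on an interval, which gives (G2).

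The halfspace in (G3) has mass $\alpha^*>0$. The conditional law on it has a point of depth at least $1/(d+1)$. This point lies in the halfspace, and its depth with respect to $F$ is at least $\alpha^*/(d+1)$. So (G3) holds.

Finally, $q_{r_0}(u)=F_u^{-1}(1-\alpha^*)$ and $q_{r_0}(-u)=-F_u^{-1}(\alpha^*)$. This gives the formula for $w_2$, which is positive when $\alpha^*<1/2$. Theorem 2.1 completes the proof. □

*Proof of Corollary 4.1.* Let $V(x,u)$ be the $F$-Brownian bridge evaluated at the halfspace $\{z:u\cdot z\ge u\cdot x\}$. By Massé (2004), or Theorem 2.1 of ACZ with a single point $x$, the variable $-H_n(x)$ converges in distribution to $\max_{u\in u(x)}(-V(x,u))$. For distinct $u,v\in u(x)$, the variance of $V(x,u)-V(x,v)$ is the mass of the symmetric difference of the two halfspaces, which is positive.

Almost surely the sample is in general position. Then every sufficiently thin slab contains at most $d$ sample points, so
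$$\limsup_{x\to x_0}|H_n(x)-H_n(x_0)|\le d\,n^{-1/2}.$$
Apply Proposition 2.1 and Theorem 2.1(iii). □

*Proof of Corollary 4.2.* The uniform distribution on $K$ satisfies (D1) and has a unique median (see Patáková et al., 2022). By Funk's theorem it is halfspace symmetric only if $K$ is centrally symmetric (see Nagy et al., 2019). Apply Theorem 2.2 with $k=2$. □

## Appendix B: Distributions with a prescribed irregular set

Let $C$ be a standard Cauchy variable, with density $f_C$ and tail $L(z)=\Pr\{C\ge z\}$. Multivariate laws with Cauchy projections go back to Ferguson (1962). We need to prescribe their projected medians. Jiao and Zhu (2026) similarly prescribe the volumes of the halfspaces through one point; here all halfspaces must be controlled.

**Lemma B.1.** *Let $\beta$ be an odd $C^\infty$ function on $S$. For all small $\varepsilon>0$ there is a random vector $Y$ such that $u\cdot Y$ has the law of $C+\varepsilon\beta(u)$ for every $u\in S$. It has a positive $C^\infty$ density whose derivatives are all bounded.*

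*Proof.* Put
$$\hat f_\varepsilon(\xi)=\exp\{-\|\xi\|+i\varepsilon\|\xi\|\beta(\xi/\|\xi\|)\},\qquad \hat f_\varepsilon(0)=1.$$
Its inverse Fourier transform $f_\varepsilon$ is real and smooth, with bounded derivatives. The function $f_0$ is the spherical Cauchy density, a constant multiple of $(1+\|x\|^2)^{-(d+1)/2}$.

Let $\psi=\hat f_\varepsilon-\hat f_0$ with $\varepsilon\le1$. Below, $K$ denotes constants that depend only on $d$ and $\beta$. The function $\psi$ and its derivatives decay exponentially. Homogeneity gives $\int|\psi|\le K\varepsilon$ and
$$|\partial^\nu\psi(\xi)|\le K\varepsilon\|\xi\|^{1-|\nu|},\qquad|\nu|\le d+2,\ \xi\ne0.$$

For $\|x\|\ge1$, split $\psi$ with a smooth cutoff that equals $1$ for $\|\xi\|\le1/\|x\|$ and $0$ for $\|\xi\|\ge2/\|x\|$. The inner part contributes at most $K\varepsilon\|x\|^{-d-1}$ to $|f_\varepsilon(x)-f_0(x)|$. After $d+2$ integrations by parts, the outer part contributes at most
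$$K\varepsilon\|x\|^{-d-2}\int_{\|\xi\|\ge1/\|x\|}\|\xi\|^{-d-1}\,d\xi\le K\varepsilon\|x\|^{-d-1}.$$
Hence $|f_\varepsilon-f_0|\le f_0/2$ everywhere when $\varepsilon$ is small. So $f_\varepsilon$ is a positive density with characteristic function $\hat f_\varepsilon$. Since $\beta$ is odd, $\hat f_\varepsilon(tu)=\exp\{-|t|+i\varepsilon\beta(u)t\}$ for all real $t$. □

We now choose $\beta$. Fix $1\le c\le d/2$, and use the $d+1$ coordinates with sum zero from Section 3. Choose $0<\tau<\tau_1$ such that
$$(d+1)\tau^2=\frac{c}{d+1-c},\qquad(d+1)\tau_1^2<\min\Big\{1,\frac{c+1}{d-c}\Big\}. \tag{B.1}$$
Let $\varphi$ be a smooth convex function that vanishes on $(-\infty,\tau]$, is positive on $(\tau,\infty)$, and satisfies $\varphi(\tau_1)>1$. Put
$$Q(p)=\sum_i\varphi(p_i).$$
If $Q(p)\le1$, every coordinate of $p$ is less than $\tau_1$. By (B.1), no unit vector satisfies both $Q(u)\le1$ and $Q(-u)\le1$.

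Let $\chi$ be smooth and nonincreasing, with $\chi(t)=1-t$ for $t\le1/2$ and $\chi(t)=0$ for $t\ge1$. Define
$$\beta(u)=\chi(Q(-u))-\chi(Q(u)).$$
This function is smooth, odd and invariant under permutations of the coordinates. It satisfies
$$\beta(u)=Q(u)-1\ \text{ if }Q(u)\le\tfrac12,\qquad\beta(u)\ge-\tfrac12\ \text{ if }Q(u)\ge\tfrac12. \tag{B.2}$$

Let $A=\{u\in S:u_i\le\tau\text{ for all }i\}$. This is the set where $\beta=-1$. It contains the $d+1$ unit vectors that have $d$ coordinates equal to $(d(d+1))^{-1/2}$. These are the vertices of a regular simplex, so
$$\max_{u\in A}u\cdot x\ge\|x\|/d\quad\text{for all }x. \tag{B.3}$$

For $u,v\in A$ we have
$$u\cdot v=\sum_i(\tau-u_i)(\tau-v_i)-(d+1)\tau^2\ge-b_0,\qquad b_0=\frac c{d+1-c}.$$
If a convex combination of $k$ elements of $A$, with weights $\lambda_i$, vanishes, then its squared norm gives
$$0\ge(1+b_0)\sum_i\lambda_i^2-b_0\ge\frac{1+b_0}k-b_0 .$$
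Therefore
$$k\ge(d+1)/c. \tag{B.4}$$

Fix $\varepsilon$ and $Y$ as in Lemma B.1. Let $R\ge1$ be a random variable independent of $Y$, and put $X=RY$. The density of $X$ is $E[R^{-d}f_\varepsilon(x/R)]$, which is positive and smooth. Moreover,
$$\Pr\{u\cdot X\ge t\}=T(\varepsilon\beta(u),t),\qquad T(b,t)=E\,L(t/R-b).$$
The function $T$ is strictly increasing in $b$ and strictly decreasing in $t$. Thus $HD(0)=T(-\varepsilon,0)<1/2$ and $u(0)=A$. By (B.3),
$$HD(x)\le a(x):=T(-\varepsilon,\|x\|/d).$$
So $0$ is the unique halfspace median, and (B.4) gives $\kappa\ge\lfloor d/c\rfloor+1$.

**Lemma B.2.** *Suppose that $x\ne0$ and*
$$T(-\varepsilon/2,\|x\|)>T(-\varepsilon,\|x\|/d). \tag{B.5}$$
*Then $x$ is irregular for the halfspace depth of $X$ if and only if $x\in\Lambda_c$.*

*Proof.* A unit vector with $Q(u)\ge1/2$ gives a halfspace of mass greater than $a(x)$, by (B.2) and (B.5). So does a unit vector with $u\cdot x\le0$. Hence every $u\in u(x)$ satisfies $Q(u)<1/2$ and $u\cdot x>0$.

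*Suppose that $x$ is irregular.* On the compact convex set
$$\mathcal C=\{p:\|p\|\le1,\ Q(p)\le1/2,\ p\cdot x\ge0\}$$
define
$$\Psi(p)=E\,L\big(p\cdot x/R+\varepsilon(1-Q(p))\big).$$
The argument of $L$ is positive and concave in $p$, and $L$ is convex and decreasing on $[0,\infty)$. So $\Psi$ is convex. On $\mathcal C\cap S$ it equals $\Pr\{p\cdot X\ge p\cdot x\}$. As above, $\Psi(p)>a(x)$ if $Q(p)=1/2$ or $p\cdot x=0$.

If $\min_{\mathcal C}\Psi<HD(x)$, no minimizer lies on $S$. If $\min_{\mathcal C}\Psi=HD(x)$, the midpoint of two distinct optimal directions is a minimizer. In both cases $\Psi$ has a minimizer $p$ with $\|p\|<1$. Since $\Psi(p)\le a(x)$, this point lies in the interior of $\mathcal C$. The equation $\nabla\Psi(p)=0$ then shows that $x$ is a positive multiple of $\nabla Q(p)$.

If $d+1-c$ coordinates of $p$ exceeded $\tau$, the other $c$ would have sum less than $-(d+1-c)\tau$. This would give
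$$\|p\|^2>(d+1-c)\tau^2+(d+1-c)^2\tau^2/c=1 .$$
So at least $c+1$ of the nonnegative numbers $\varphi'(p_i)$ vanish. The gradient $\nabla Q(p)$ is the vector of these numbers minus their average. Hence $x\in\Lambda_c$.

*Suppose that $x\in\Lambda_c$ and $u(x)=\{u\}$.* Let $J=\{i:x_i>\min_lx_l\}$ and $j=|J|\le d-c$. Permutations of the coordinates outside $J$ preserve $x$ and $\beta$. By uniqueness, these coordinates of $u$ have a common value $u_*$.

For $i\in J$ we have $u_i\ge u_*$. Otherwise, exchanging $u_i$ with a coordinate outside $J$ would preserve $\beta(u)$ and increase $u\cdot x$. All coordinates of $u$ are less than $\tau_1$, and their sum is zero. Therefore
$$1=\sum_{i\in J}(u_i-u_*)u_i\le-(d+1)u_*\tau_1,\qquad-(d+1-j)u_*=\sum_{i\in J}u_i\le j\tau_1 .$$
Together these give
$$1\le(d+1)\tau_1^2\frac j{d+1-j}\le(d+1)\tau_1^2\frac{d-c}{c+1},$$
which contradicts (B.1). □

*Proof of Theorem 3.2.* Take $R=1$, so that $X=Y$. Since $C$ and $-C$ have the same law, equivariance gives $\mu(F_u)=\varepsilon\beta(u)$, and $\sigma(F_u)$ is a positive constant. Both depths are then strictly decreasing functions of $\max_u(u\cdot x-\varepsilon\beta(u))$. They have the same optimal directions and the same median.

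Condition (B.5) reads $\|x\|+\varepsilon/2<\|x\|/d+\varepsilon$, and it holds for $\|x\|\le\varepsilon/2$. The origin lies in both $\Sigma$ and $\Lambda_c$. So Lemma B.2 identifies $\Sigma$ in the ball $B_0$ of radius $\varepsilon/2$.

We have already shown that $\kappa\ge\lfloor d/c\rfloor+1\ge3$. Theorem 2.1(ii) gives $d-c\ge d-\lfloor d/(\kappa-1)\rfloor$, which is the reverse inequality. □

*Proof of Theorem 4.2.* Let $\Pr\{R\ge r\}=r^{-\alpha}$ for $r\ge1$, where $0<\alpha\le1/2$. We show that (B.5) holds for every $x\ne0$ when $\alpha$ is small. For $t>0$,
$$T(b,t)=\int_0^\infty\omega(z)f_C(z-b)\,dz,\qquad\omega(z)=\min\{1,(z/t)^\alpha\}.$$
The function $\omega$ is nondecreasing, and $\omega(z)\le\max(1,z^{1/2})\,\omega(1)$. Since $f_C$ decreases on $(0,\infty)$,
$$T(-\varepsilon/2,t)-T(-\varepsilon,t)\ge c_1\omega(1),\qquad T(-\varepsilon,t)\le c_2\omega(1),$$
where
$$c_1=L(1+\varepsilon/2)-L(1+\varepsilon)>0,\qquad c_2=\int_0^\infty\max(1,z^{1/2})f_C(z)\,dz<\infty .$$
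Neither constant depends on $t$ or $\alpha$. Replacing $t$ by $t/d$ multiplies $\omega$ by at most $d^\alpha$. Hence
$$T(-\varepsilon/2,t)\ge(1+c_1/c_2)\,d^{-\alpha}\,T(-\varepsilon,t/d).$$
Choose $\alpha$ with $d^\alpha<1+c_1/c_2$. Then (B.5) holds for all $x\ne0$, and Lemma B.2 gives $\Sigma=\Lambda_c$. The value of $\kappa$ follows as in the previous proof. □
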